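# A REDUCED LINK BETWEEN THE DECOMPOSITION IN RANK-$(L,L,1)$ TERMS AND JOINT DIAGONALIZATION, WITH ASYMPTOTICALLY SHARP GENERIC BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nion and De Lathauwer reduced the exact decomposition of a complex $I\times J\times K$ tensor in $R$ rank-$(L,L,1)$ terms, with $J\ge LR$, to Joint Block Diagonalization (JBD). Their reduction requires a certain matrix to have full column rank. They conjectured that this holds generically whenever the shape of the matrix permits it, that is, up to $LR\approx IK/\sqrt2$. We show that this rank conjecture has exceptions, but that for $I\ge 2L+2$ it is asymptotically correct, uniformly in $L$: it suffices that $\sqrt2\,LR\le (I-3)(K-3\log_2K)$. We then go beyond the conjectured range. Under a weaker condition, a smaller linear system leads to ordinary Joint Diagonalization (JD) and gives the decomposition in closed form. For all $L<I$, the generic range of this reduced link extends to $LR=(L-1)K+(I-L+1)K/\sqrt2$, up to an error $O(K+IK^{2/3})$, and no further.

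## I. INTRODUCTION

Let $\mathcal T\in\mathbb C^{I\times J\times K}$, with $K\ge2$, admit a Block Component Decomposition in rank-$(L,L,1)$ terms [2], or BCD-$(L,L,1)$:

$$\mathcal T=\sum_{r=1}^R(\mathbf A_r\mathbf B_r^T)\circ c_r ,\tag{1}$$

where $\mathbf A_r\in\mathbb C^{I\times L}$, $\mathbf B_r\in\mathbb C^{J\times L}$ and $c_r\in\mathbb C^K$. Collect the factors in matrices $\mathbf A,\mathbf B,\mathbf C$ and put $\mathbf A\odot\mathbf C=[\mathbf A_1\otimes c_1,\dots,\mathbf A_R\otimes c_R]$. The $IK\times J$ unfolding of $\mathcal T$ is $\mathbf T=(\mathbf A\odot\mathbf C)\mathbf B^T$. We keep the two assumptions of Nion and De Lathauwer [1]:

- (A1) $\mathbf B$ has rank $LR$;
- (A2) $\mathbf A\odot\mathbf C$ has rank $LR$.

The rank-1 detection map of [3] is the symmetric bilinear map on $\mathbb C^I\otimes\mathbb C^K$ given by

$$\Phi(a\otimes c,\,a'\otimes c')=(a\wedge a')\otimes(c\wedge c').$$

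Let $a_{rl}$ be the $l$th column of $\mathbf A_r$, and let $\mathbf P$ be the matrix with columns $\Phi(a_{rl}\otimes c_r,a_{sl'}\otimes c_s)$, $r<s$. The main result of [1] is that, if $\mathbf P$ has full column rank, then (1) is essentially unique and follows from a JBD. Writing $C_n^2=n(n-1)/2$, full column rank requires

$$L^2C_R^2\le C_I^2C_K^2,\qquad\text{and hence}\qquad \sqrt2\,L(R-1)\le IK.\tag{2}$$

It was conjectured in [1] that the first inequality is also generically sufficient.

For $L=1$, this claim goes back to [3]. Johnston, Lovitz and Vijayaraghavan [4] found an error in its proof and established it for $R\le(I-1)(K-1)/4$. Dastidar, Weicht and Wein [5] reached $R\le (I-1)(K-2)/2$.

For general $L$, the closest work is by Domanov and De Lathauwer [6]. They proved generic uniqueness, without an algorithm, for $I\ge2L$ and $LR\le\min((I-1)(K-1),J)$. Their algebraic algorithm covers (2) subject to a rank verification for each format. The closed-form guarantees in [6, Table 1.1] that need no verification reach $R=\lfloor I/L\rfloor+K-2$ for $I\ge2L$, and $R=K$ for $L<I<2L$.

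Our subject is closed-form computation, with no assumption that $L$ is small. The contributions are as follows:

- i) We replace the JBD by a JD obtained from a smaller system. Its hypothesis is weaker than that of [1], up to a generic change of basis (Theorem 1).
- ii) We exhibit exceptions to the rank conjecture. For $I\ge2L+2$, we prove it up to a constant loss in $I$ and a logarithmic loss in $K$, also for unequal block sizes (Theorem 2).
- iii) We determine the generic range of the new link to first order as $I,K\to\infty$, for all $L<I$ (Theorem 3). It exceeds the range (2) by about $0.29\,(L-1)K$ in $LR$, which is a constant factor when $L$ is proportional to $I$.

## II. LINK BETWEEN THE BCD-$(L,L,1)$ AND JOINT DIAGONALIZATION

Assume $L<I$. We view the column space $\mathcal U$ of $\mathbf T$ as a space of $I\times K$ matrices. By (A1) and (A2),

$$\mathcal U=\mathcal U_1\oplus\dots\oplus\mathcal U_R,\qquad \mathcal U_r=\operatorname{range}(\mathbf A_r)\otimes c_r .$$

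Regard $\Phi$ as a linear map on the symmetric square $S^2\mathcal U$. Then $\mathbf P$ has full column rank exactly when the kernel of this map is $\bigoplus_rS^2\mathcal U_r$.

A single nonzero element of $\mathcal U_r$ already reveals $c_r$, so the rest of the block may be discarded. Algebraic attacks on the MinRank problem use a similar economy, keeping only a few kernel vectors or columns [7], [8]. Put $I'=I-L+1$ and

$$\mathcal U'=\{x\in\mathcal U:\ \text{the last }L-1\text{ rows of }x\text{ vanish}\},\qquad \mathcal K=\ker\Phi|_{S^2\mathcal U'} .$$

Both spaces are computed from $\mathcal T$ by linear algebra. The second involves $C_{I'}^2C_K^2$ equations instead of $C_I^2C_K^2$. Each $\mathcal U_r\cap\mathcal U'$ contains some $x_r\neq0$, and the $R$ independent tensors $x_r\otimes x_r$ lie in $\mathcal K$. Our condition is that they span it:

- (A3) $\dim\mathcal K=R$.

We shall also use the following identity, valid for independent subspaces $\mathcal N_\beta$ and any subspace $\mathcal N$:

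$$S^2\mathcal N\cap\bigoplus_\beta S^2\mathcal N_\beta=\bigoplus_\beta S^2(\mathcal N\cap\mathcal N_\beta).\tag{3}$$

It holds because the range of a block diagonal matrix is the direct sum of the ranges of its blocks.

**Theorem 1.** *Assume $L<I$, (A1) and (A2).*

*(a) If (A3) holds, then (1) is essentially unique. It can be computed by solving linear systems and one eigenvalue problem.*

*(b) If $\mathbf P$ has full column rank, then (A3) holds after a generic change of basis of $\mathbb C^I$.*

*Proof.* (a) If $x\in\mathcal U'$ has rank 1, then $x\otimes x\in\mathcal K=\operatorname{span}\{x_r\otimes x_r\}$. Since the $x_r$ are independent, $x$ is a multiple of one of them.

For $c\ne0$, let $\mathcal U(c)=\mathcal U\cap(\mathbb C^I\otimes c)$. The space $\mathcal U(c)\cap\mathcal U'$ lies in a finite union of lines, so it has dimension at most 1. It is zero unless $c$ is proportional to some $c_r$. Hence $\dim\mathcal U(c)\le L$, with equality only if $c$ is proportional to some $c_r$, and then $\mathcal U(c)=\mathcal U_r$.

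Since $\mathbf T$ has rank $LR$, any other decomposition of the form (1) also satisfies (A1) and (A2). It splits $\mathcal U$ into $R$ subspaces of dimension $L$, each contained in some $\mathcal U(c)$. These must be the $\mathcal U_r$, and the splitting determines the terms.

For the computation, fix a basis of $\mathcal U'$ and let the columns of $\mathbf W$ be the coordinates of the $x_r$. Two generic elements of $\mathcal K$ have the form

$$\mathbf M_n=\mathbf W\mathbf D_n\mathbf W^T,\qquad n=1,2,$$

with $\mathbf D_n$ generic diagonal. Thus $\mathbf M_1\mathbf M_2^\dagger=\mathbf W\mathbf D_1\mathbf D_2^{-1}\mathbf W^\dagger$ has $R$ simple nonzero eigenvalues, whose eigenvectors are the columns of $\mathbf W$. We obtain in turn $x_r$, $c_r$ and $\mathcal U_r=\mathcal U(c_r)$. Finally, $\mathbf B^T=(\mathbf A\odot\mathbf C)^\dagger\mathbf T$.

(b) By (3), $\mathcal K=\bigoplus_rS^2(\mathcal U_r\cap\mathcal U')$. In a generic basis, the last $L-1$ rows of each $\mathbf A_r$ are independent, so each intersection is a line. ∎

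## III. GENERIC RANK OF THE MATRIX P

### A. Exceptions and main bound

The rank conjecture fails in at least two situations.

First, let $I<2L$ and $R\ge2$. The ranges of $\mathbf A_1$ and $\mathbf A_2$ share a vector $a\neq0$, and $\Phi(a\otimes c_1,a\otimes c_2)=0$. The restriction $I\ge 2L$ is already imposed in [6].

Second, let $K=2$ and $LR>I$, and assume (A2). For $c$ not proportional to any $c_r$, a dimension count gives a nonzero $x\in\mathcal U(c)$. Then $x\otimes x$ lies in the kernel of $\Phi$ but not in $\bigoplus_r S^2\mathcal U_r$. For instance, $(I,K,L,R)=(8,2,3,3)$ gives a $28\times27$ matrix $\mathbf P$ that is always rank deficient, although $I\ge2L+2$.

For the positive result, we let $\mathbf A_r$ have $\ell_r$ columns and define $\mathbf P$ as before.

**Theorem 2.** *Let $K\ge2$ and $h\ge1$ be integers, let $\ell_r\le h$ for all $r$, and put $N=\sum_r\ell_r$. Then $\mathbf P$ generically has full column rank in each of the following cases:*

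*(a) $I\ge2h$ and $N\le hK$;*

*(b) $I\ge 2h+2$ and $N\le\sqrt2\,h\,(K-3\log_2K)$.*

*In particular, for blocks of size $L$ it suffices that $I\ge2L$ and $LR\le K\lfloor I/2\rfloor$, or that*

$$I\ge 2L+2\quad\text{and}\quad\sqrt2\,LR\le(I-3)(K-3\log_2K).\tag{4}$$

By (2), the constant $\sqrt2$ in (4) cannot be lowered.

### B. Conventions and proof of part (a)

We call the pairs $(r,l)$ *items*. A *column* is a column of $\mathbf P$; it joins two items from different blocks.

An *$(h,m)$-profile* is a list of block sizes with $\ell_r\le h$ and $\sum\ell_r\le hm$. If its items are listed block by block and dealt cyclically into $h$ *layers*, each layer receives at most $m$ items, all from different blocks. When proving independence we may add blocks of size 1, so that each layer has exactly $m$ items.

Linear independence is a Zariski open condition, so one example proves it generically. We shall confine the parameters to a linear subspace on which $\mathbf P$ becomes block triangular. Each diagonal block may then be tested at a *different* point of that subspace, because finitely many nonempty Zariski open subsets of a linear space intersect. Sparse specializations with a shared coordinate were also used in [5].

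*Proof of Theorem 2(a).* The sizes form an $(h,K)$-profile. Choose $h$ independent planes in $\mathbb C^I$, and take the $a$-vectors of each layer generic in its own plane.

Within a layer, the $c_r$ form a basis and the $a_r$ are pairwise independent. The columns internal to that layer are therefore independent. Comparing coefficients of $c_r\wedge c_s$ also shows that, for any vectors $w_r$,

$$\sum_r a_r\otimes(c_r\wedge w_r)=0\quad\Longrightarrow\quad c_r\wedge w_r=0\ \text{ for all }r.\tag{5}$$

It remains to consider a relation $\sum_{r\ne s}\sigma_{rs}\,a_r\otimes a'_s\otimes(c_r\wedge c_s)=0$ between two layers. Applying (5) to the first layer gives $\sum_s\sigma_{rs}\,a'_s\otimes(c_r\wedge c_s)=0$ for each $r$. Applying it to the second gives $\sigma_{rs}=0$. ∎

### C. Columns joining two groups of blocks

The next lemma is the source of the constant $\sqrt2$. Its Step 2 splits a tensor factor so that one of two subspaces fills each part. This device is adapted from the work of He, Li, Sun and Zhang on the quantum Lovász local lemma [9]. There the subspaces are unconstrained, whereas here they must be spanned by blocks of prescribed sizes.

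Write $v_b(t)=(1,t,\dots,t^{b-1})^T$.

**Lemma 1.** *Let $I\ge2h+2$, $b,b'\ge1$, $m=\lfloor\sqrt2b\rfloor$ and $m'=\lfloor\sqrt2b'\rfloor$. Take an $(h,m)$-profile with $c_r=v_b(t_r)\in V=\mathbb C^b$, and an $(h,m')$-profile with $c'_s=v_{b'}(t'_s)\in V'=\mathbb C^{b'}$. Assume that the nodes within each family are distinct. For generic $a_{rl},a'_{sl'}\in\mathbb C^I$, the tensors*

$$(a_{rl}\wedge a'_{sl'})\otimes c_r\otimes c'_s$$

*are linearly independent.*

*Proof.* We use induction on $h$, the case $h=0$ being empty. Let $h=j+1$; we may assume $I=2j+4$. Call the last layer of each profile *new* and the other $j$ layers *old*. Write

$$\mathbb C^I=\langle e_0\rangle\oplus E\oplus F,\qquad E=\langle e_1,e_2\rangle,\qquad\dim F=2j+1.$$

Confine new vectors to $\langle e_0\rangle\oplus E$ and old vectors to $\langle e_0\rangle\oplus F$. We have

$$\Lambda^2\mathbb C^I=(E\otimes F)\oplus\Lambda^2(\langle e_0\rangle\oplus E)\oplus\Lambda^2(\langle e_0\rangle\oplus F).$$

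Only mixed pairs contribute to the first summand. New–new pairs lie in the second, and old–old pairs in the third. The old–old pairs are independent by induction. We treat the new–new pairs, and then the $E\otimes F$ components of the mixed pairs.

*Step 1: new–new pairs.* For generic $a_1,\dots,a_m\in\mathbb C^3$, the spaces $(a_r\wedge\mathbb C^3)\otimes c_r$ are independent. To see this, let the $a_r$ run cyclically through a basis. Each basic bivector then occurs for at most $\lceil 2m/3\rceil\le b$ indices $r$, and any $b$ of the $c_r$ are independent. The same holds for the primed family.

A relation $\sum\sigma_{rs}(a_r\wedge a'_s)\otimes c_r\otimes c'_s=0$ therefore gives $\sum_s\sigma_{rs}(a_r\wedge a'_s)\otimes c'_s=0$ for each $r$, and then $\sigma_{rs}=0$.

*Step 2: a limit of the new layers.* Mixed pairs exist only for $j\ge1$. Discard the $e_0$-components. Let $\mathcal X\subset E\otimes V$ and $\mathcal Y\subset F\otimes V$ be spanned by the new and the old tensors $a_{rl}\otimes c_r$, respectively. Define $\mathcal X'$ and $\mathcal Y'$ likewise. We need the four spanning families to be independent, and

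$$(\mathcal X\otimes\mathcal Y')\cap(\mathcal X'\otimes\mathcal Y)=0\quad\text{in }E\otimes F\otimes V\otimes V'.\tag{6}$$

Put $d=m-b$, so that $0\le d\le(\sqrt2-1)b$. Let $S\subset V$ be spanned by the last $d$ unit vectors. For the new items choose $a_r=\varepsilon t_r^{d}e_1+e_2$, with $\varepsilon\ne0$. Then

$$\sum_r\lambda_r\,a_r\otimes c_r=\varepsilon\, e_1\otimes(y_d,\dots,y_{m-1})^T+e_2\otimes(y_0,\dots,y_{b-1})^T,\qquad y_i=\sum_r\lambda_rt_r^i .$$

The map $\lambda\mapsto y$ is a bijection of $\mathbb C^m$, and every $y_i$ appears on the right. So the family is independent, and as $\varepsilon\to0$ the space $\mathcal X$ tends to $e_1\otimes S+e_2\otimes V$.

Exchanging $e_1$ and $e_2$, we make $\mathcal X'$ tend to $e_1\otimes V'+e_2\otimes S'$, with $S'$ defined in the same way. Thus (6) holds for small $\varepsilon$ provided that

$$(S\otimes\mathcal Y')\cap(\mathcal Y\otimes V')=0\qquad\text{and}\qquad(V\otimes\mathcal Y')\cap(\mathcal Y\otimes S')=0.\tag{7}$$

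By symmetry and genericity, it is enough to find old vectors for which both old families are independent and the first condition holds.

*Step 3: choice of the old vectors.* Let $w=\lceil jm'/b'\rceil$, so that $j\le w<\sqrt2j+1$. Take a basis $f_1,\dots,f_{2j+1}$ of $F$ and let $F_1=\langle f_1,\dots,f_w\rangle$.

The old primed items form a $(w,b')$-profile. Deal them into $w$ layers and give layer $i$ the vector $f_i$. Their tensors are then independent, and $\mathcal Y'\subset F_1\otimes V'$.

We also give each old unprimed item one of the $f_i$. Items of the same block must receive different vectors, and $f_i$ may be used at most $\kappa_i$ times, where $\kappa_i=b-d$ for $i\le w$ and $\kappa_i=b$ otherwise. By the Gale–Ryser criterion [10], such an assignment exists if, for every $n$, any $n$ blocks contain at most $\sum_i\min(n,\kappa_i)$ items. Now

$$\sum_i\kappa_i=(2j+1)b-wd\ \ge\ (\sqrt2j+2-\sqrt2)\,b\ \ge\ jm .$$

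Since $\kappa_i\le b\le m$, it follows that

$$\sum_i\min(n,\kappa_i)\ \ge\ \min(1,n/b)\,jm\ \ge\ \min(jm,jn).$$

Any $n$ blocks contain at most $\min(jm,jn)$ old items, so the assignment exists.

Any $b-d$ of the $c_r$ are independent modulo $S$. Hence the family spanning $\mathcal Y$ is independent modulo $F_1\otimes S$. As $S\otimes\mathcal Y'\subset F_1\otimes S\otimes V'$, the first condition in (7) follows. ∎

### D. Sharing coordinates between groups

To separate the columns internal to different groups, we let all groups share a small subspace $D\subset\mathbb C^K$. We say that the columns are *independent modulo $D$* if they are independent modulo $\Lambda^2\mathbb C^I\otimes\Lambda^2D$.

For a given profile and a given $I$, the generic validity of this property depends only on $K$ and $\operatorname{codim}D$. It persists if either or both are increased. This follows by placing the $c_r$ in a generic subspace $V$ of the original dimension and using $\Lambda^2V\cap\Lambda^2D=\Lambda^2(V\cap D)$.

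**Lemma 2.** *Let $I\ge2h+1$, $K=2b$ and $\dim D=b$. The columns of an $(h,2b)$-profile are generically independent modulo $D$.*

*Proof.* Choose independent subspaces $\langle e_0\rangle,E_1,\dots,E_h$ of $\mathbb C^I$, with $\dim E_p=2$. Confine layer $p$ to $\langle e_0\rangle\oplus E_p$. As in Lemma 1, it suffices to treat separately the columns internal to one layer, and the $E_p\otimes E_q$ components of the columns joining two layers.

Let $f_1,\dots,f_b,g_1,\dots,g_b$ be a basis of $\mathbb C^K$ with $g_u\in D$. In each case we divide the blocks involved into classes $X_1,\dots,X_b$. For $r\in X_u$ we put $c_r=f_u+t_rg_u$, with distinct $t_r$. The $a$-vectors are generic.

*One layer.* Take classes of size 2, and consider a relation with coefficients $\sigma_{rs}$. Its $f_u\wedge g_u$ component eliminates the pair inside $X_u$. For $u\ne v$, the components on $f_u\wedge f_v$ and $g_u\wedge f_v$ together give

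$$a_r\wedge\sum_{s\in X_v}\sigma_{rs}a_s=0\qquad\text{for both }r\in X_u.$$

Any three of the $a$-vectors are independent, so these coefficients vanish as well.

*Two layers.* Let $T$ and $T'$ be their sets of blocks, with projected vectors $a_r,a'_s\in\mathbb C^2$. Number each of $T$ and $T'$ from $1$ to $2b$, giving a common block the same number in both. Let $X_u$ consist of the blocks numbered $2u-1$ or $2u$. Consider a relation

$$\sum_{r\in T,\ s\in T',\ r\ne s}\sigma_{rs}\,a_ra_s'^T\otimes(c_r\wedge c_s)\equiv0 .$$

Its $f_u\wedge g_u$ component is $\sum_{r,s\in X_u}\sigma_{rs}(t_s-t_r)a_ra_s'^T$, so the coefficients within a class vanish.

For $u\neq v$, the $f_u\wedge f_v$ component gives

$$\mathbf Y:=\sum_{r\in X_u,\,s\in X_v}\sigma_{rs}a_ra_s'^T=\sum_{r\in X_v,\,s\in X_u}\sigma_{rs}a_ra_s'^T .$$

Define $2\times2$ matrices by $\mathbf\Theta a_r=t_ra_r$ for $r\in T\cap X_u$, and $\mathbf\Theta'a'_s=t_sa'_s$ for $s\in T'\cap X_u$. The $g_u\wedge f_v$ component gives $\mathbf\Theta\mathbf Y=\mathbf Y\mathbf\Theta'^T$. Expanding $\mathbf Y$ in the two eigenbases, we obtain

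$$\mathbf Y\in\operatorname{span}\{a_ra_r'^T:\ r\in T\cap T'\cap X_u\}.$$

The same holds with $v$ in place of $u$. Four or fewer generic rank-1 matrices of size $2\times2$ are independent, so $\mathbf Y=0$. Both expansions of $\mathbf Y$ therefore have zero coefficients. ∎

### E. Proof of Theorem 2(b)

Fix $I\ge2h+2$ and put $b(m)=\lceil m/\sqrt2\rceil$. Let $H(m,k)$ be the following statement: the columns of every $(h,m)$-profile are generically independent modulo $D$ when $K=b(m)+k$ and $\dim D=k$. We claim that

$$H(m,4+3j)\ \text{ holds whenever }\ j\ge0\ \text{ and }\ m+10\le24\cdot2^j.\tag{8}$$

For $m\le14$ we have $\lceil m/2\rceil\le b(m)$ and $2\lceil m/2\rceil\le b(m)+4$. Lemma 2 then gives $H(m,k)$ for all $k\ge4$. In particular, (8) holds for $j=0$.

Now let $j\ge1$, $m\ge15$ and $k=4+3(j-1)$. Put

$$m_0=12,\qquad m_1=\lceil(m-10)/2\rceil,\qquad m_2=\lfloor(m-10)/2\rfloor .$$

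By induction, $H(m_1,k)$ and $H(m_2,k)$ hold.

Fill groups 1 and 2 greedily with whole blocks, up to $hm_1$ and $hm_2$ items. Unless the blocks run out, group $u$ receives more than $h(m_u-1)$ items. The remaining blocks form group 0, which has at most $12h$ items.

Work in $V_0\oplus V_1\oplus V_2\oplus D$, with $\dim V_u=b(m_u)$ and $\dim D=k$. In particular, $\dim V_0=9$. Confine the $c_r$ of group $u$ to $V_u\oplus D$. Let $D^+$ be the sum of $D$ and a 3-dimensional subspace of $V_0$. For generic parameters, a relation modulo $D^+$ is eliminated in three stages.

1. Only columns joining groups $u\neq v$ contribute to the component $V_u\otimes V_v$. Their coefficients vanish by Lemma 1, since $m_u\le\lfloor\sqrt2\,b(m_u)\rfloor$.
2. Among the remaining columns, only those internal to group $u\in\{1,2\}$ contribute to $\Lambda^2V_u\oplus(V_u\otimes D)$. Their coefficients vanish by $H(m_u,k)$.
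3. The space $V_0\oplus D$ has dimension at least 12, and $D^+$ has codimension 6 in it. The coefficients of group 0 vanish by Lemma 2.

We have $\dim D^+=k+3$ and

$$\operatorname{codim}D^+=6+b(m_1)+b(m_2)<8+\frac{m-10}{\sqrt2}<\frac m{\sqrt2}+1 .$$

Thus $\operatorname{codim}D^+\le b(m)$, and $H(m,k+3)$ follows. This proves (8).

Finally, let $1\le N\le\sqrt2h(K-3\log_2K)$, which forces $K\ge10$. Put $m=\lceil N/h\rceil$ and $j=\lceil\log_2(K/16)\rceil\ge0$. Then $m+10\le\sqrt2K\le24\cdot2^j$, and

$$b(m)+4+3j<(K-3\log_2K+2)+(3\log_2K-5)<K .$$

So (8) gives full column rank. Condition (4) follows by taking $h=\lfloor I/2\rfloor-1$. ∎

## IV. GENERIC RANGE OF THE REDUCED LINK

By Theorem 1(b), the reduced link works generically wherever the link of [1] does. We now show how much further it reaches.

**Theorem 3.** *Let $L<I$, $K\ge3$ and $J\ge LR$. Put $I'=I-L+1$ and $K'=K-1$. Conditions (A1)–(A3) hold generically, so that (1) is essentially unique and computable in closed form, in each of the following cases:*

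*(a) $R\le K$, or $LR\le K'\lfloor(I+L-1)/2\rfloor$;*

*(b) $I'\ge4$, $R\ge\sqrt2K'$ and $LR\le(L-1)K'+(I'-3)(K'-3\log_2K')/\sqrt2$;*

*(c) $I'\ge4$ and $LR\le(L-1)K'+(I'-3)(K'-3K'^{2/3})/\sqrt2$.*

*Conversely, (A1)–(A3) imply*

$$LR\le(L-1)K+I'K/\sqrt2 .\tag{9}$$

The largest admissible value of $LR$ is therefore within $O(K+IK^{2/3})$ of the bound (9), uniformly in $L<I$. This follows from (c) if $I'\ge4$, and from the case $R\le K$ otherwise.

Part (c) needs a version of Theorem 2 in which $\mathbf C$ is a Vandermonde matrix.

**Lemma 3.** *Let $h\ge1$, $I\ge2h+2$ and $2\le n\le\sqrt2h(K-3K^{2/3})$. For $n$ blocks $a_i\otimes v_K(\tau_i)$ of size 1, with generic $a_i$ and $\tau_i$, the columns are independent.*

*Proof.* The hypothesis forces $K>27$. Put $G=\lceil K^{2/3}\rceil$, $b=\lfloor K/G\rfloor$ and $m=\lfloor\sqrt2b\rfloor$. Then

$$(G-\sqrt G)\,m\ge\sqrt2\,\big(K-K/\sqrt G-1.71\,G\big)\ge\sqrt2\,(K-3K^{2/3}).$$

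With $n_0=Ghm$, we thus have $n_0-n\ge\sqrt G\,hm$.

Consider $n_0$ blocks, divided into $G$ groups of size $hm$. Let $q(\tau)=\prod_{u=1}^G(\tau-u)^b$. For $1\le i\le b$, the polynomial $q(\tau)/(\tau-u)^i$ has degree less than $K$. So there is a linear map $\mathbb C^K\to(\mathbb C^b)^G$ that sends $v_K(\tau)/q(\tau)$ to $\big(\varepsilon^i/(\tau-u)^i\big)_{u,i}$.

In group $u$, take nodes $\tau=u+\varepsilon/t$ with distinct $t\neq0$. As $\varepsilon\to0$, the images tend to $t\,v_b(t)$ in the $u$th copy of $\mathbb C^b$ and to zero in the other copies. By Lemma 1, the columns joining different groups are generically independent. The generic nullity for $n_0$ blocks is therefore at most

$$G\,C_{hm}^2<G(hm)^2/2 .$$

Suppose that the columns of $n$ generic blocks were dependent. Some column would lie in the span of the others. Generic ranks are invariant under permutations of the blocks, so this would be true of every column. Fix $n-2$ of the $n_0$ blocks. Every column joining two other blocks would then lie in the span of the columns that involve a fixed block. The nullity would be at least $C_{n_0-n+2}^2>G(hm)^2/2$, a contradiction. ∎

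*Proof of Theorem 3.* We first prove (9). It is immediate if $R\le K$, since $I'\ge2$. Otherwise,

$$\dim\mathcal U'\ge n:=LR-(L-1)K\ge R.$$

Condition (A3) then gives $C_n^2\le C_{n+1}^2-R\le C_{I'}^2C_K^2$. With $x=I'K/\sqrt2$, the last expression is at most $x(x-1)/2$. Hence $n\le x$.

We turn to sufficiency. Condition (A1) holds generically. Each case implies $LR\le IK$, so (A2) also holds generically: deal the items into $I$ layers and give each layer its own unit vector.

*Step 1: reduction to one example.* Let $\mathbf A'$ and $\mathbf A''$ consist of the first $I'$ and the last $L-1$ rows of $\mathbf A$. Put $\mathcal N=\ker(\mathbf A''\odot\mathbf C)$ and $\mathbf\Gamma=\mathbf A'\odot\mathbf C$. Let $\mathcal K_0$ be the kernel of $\Phi\circ(\mathbf\Gamma\otimes\mathbf\Gamma)$ on $S^2\mathcal N$. Under (A1) and (A2), $\mathcal K_0\cong\mathcal K$.

As a space of symmetric $LR\times LR$ matrices, $\mathcal K_0$ is defined by linear equations whose coefficients are polynomials in $(\mathbf A,\mathbf C)$. Its generic dimension is thus its minimal dimension. It suffices to find one pair $(\mathbf A,\mathbf C)$ with $\dim\mathcal K_0\le R$. We take

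$$\mathbf A_r=\begin{bmatrix}a_r&g_{r1}\ \cdots\ g_{r,L-1}\\0&\mathbf I_{L-1}\end{bmatrix}.$$

Then $\mathcal N=\mathbb C^R\oplus Z^{L-1}$, where $Z=\ker\mathbf C$. If $R\le K$, then generically $Z=0$, and Theorem 2(a) with $h=1$ finishes the proof. Assume from now on that $R>K$.

*Step 2: setting one row of $\mathbf C$ aside.* Let $\bar{\mathbf C}=[\bar c_1,\dots,\bar c_R]$ consist of the first $K'$ rows of $\mathbf C$. We shall choose it of rank $K'$, so that $\bar Z=\ker\bar{\mathbf C}$ has dimension $p=R-K'$. The space $\bar{\mathcal N}=\mathbb C^R\oplus\bar Z^{L-1}$ contains $\mathcal N$ and has dimension

$$N=R+(L-1)p=LR-(L-1)K'.$$

The matrix $\mathbf A'\odot\bar{\mathbf C}$ sends the $r$th unit vector of $\mathbb C^R$ to $a_r\otimes\bar c_r$. On the $l$th copy of $\bar Z$ it acts by

$$\Gamma_l(z)=\sum_rz_r\,g_{rl}\otimes\bar c_r .$$

In Step 3 we choose the parameters, and a basis $z^{l1},\dots,z^{lp}$ of each copy of $\bar Z$, with two properties:

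- The $N$ matrices $a_r\otimes\bar c_r$ and $\Gamma_l(z^{li})$ have rank 1. When they are grouped into blocks by their second factor, the resulting matrix $\mathbf P$ has full column rank.
- Each block contains at most one of the $a_r\otimes\bar c_r$, and at most one $\Gamma_l(z^{li})$ for each $l$.

Given this, let $\bar{\mathcal N}=\bigoplus_\beta\mathcal N_\beta$ be the corresponding grouping of the basis vectors. Choose the last row $\gamma^T$ of $\mathbf C$ so that $\gamma^Tz^{li}\ne0$ for all $l$ and $i$. Then no $z^{li}$ lies in $Z$.

By the first property, the equations that do not involve the last row give $\mathcal K_0\subset\bigoplus_\beta S^2\mathcal N_\beta$. By (3), $\mathcal K_0\subset\bigoplus_\beta S^2(\mathcal N\cap\mathcal N_\beta)$. By the second property, $\mathcal N\cap\mathcal N_\beta=\mathbb C^R\cap\mathcal N_\beta$. This is a line for $R$ of the blocks and zero for the others, so $\dim\mathcal K_0\le R$.

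*Step 3, cases (a) and (b).* Take $\bar{\mathbf C}$ generic. Let $S_1,\dots,S_{L-1}$ be consecutive cyclic intervals of length $p$ in $\{1,\dots,R\}$, and set $g_{rl}=0$ for $r\notin S_l$.

Any $K'$ columns of $\bar{\mathbf C}$ are independent, so the entries $z_r$ with $r\in S_l$ are coordinates on $\bar Z$. The map $\Gamma_l$ sends the dual basis to the matrices $g_{rl}\otimes\bar c_r$, $r\in S_l$.

We obtain $R$ generic blocks in $\mathbb C^{I'}\otimes\mathbb C^{K'}$, of total size $N$ and of individual size at most $\lceil N/R\rceil$. In case (a), take $h=\lfloor I'/2\rfloor$, so that $N\le hK'$. In case (b), take $h=\lfloor I'/2\rfloor-1$, so that $N\le\sqrt2h(K'-3\log_2K')$. In both cases $N\le hR$, so the block sizes are at most $h$ and Theorem 2 applies.

*Step 3, case (c).* Take $\bar c_r=v_{K'}(t_r)$ and

$$g_{rl}=\sum_{i=1}^p\frac{w_{li}}{t_r-\tau_{li}},$$

with generic $a_r,w_{li}\in\mathbb C^{I'}$ and generic nodes $t_r,\tau_{li}$. The entries of $(v_{K'}(t)-v_{K'}(\tau))/(t-\tau)$ are polynomials in $t$ of degree less than $K'$. Hence, for $z\in\bar Z$,

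$$\Gamma_l(z)=\sum_{i=1}^p\varphi_{li}(z)\,w_{li}\otimes v_{K'}(\tau_{li}),\qquad\varphi_{li}(z)=\sum_r\frac{z_r}{t_r-\tau_{li}} .$$

For fixed $l$, the $\varphi_{li}$ form a basis of the dual of $\bar Z$. Indeed, suppose that $\sum_i\alpha_i\varphi_{li}$ vanishes on $\bar Z$. Then $\sum_i\alpha_i/(t-\tau_{li})$ agrees at $t_1,\dots,t_R$ with a polynomial of degree less than $K'$. The numerator of the difference has $R$ roots and degree less than $K'+p=R$. It is therefore zero, and all $\alpha_i$ vanish.

The dual basis satisfies $\Gamma_l(z^{li})=w_{li}\otimes v_{K'}(\tau_{li})$. We obtain $N$ blocks of size 1 with generic vectors and generic nodes. Lemma 3 applies in dimensions $I'$ and $K'$, with $h=\lfloor I'/2\rfloor-1$. ∎

## V. COMPARISON OF THE BOUNDS

The table gives the largest $R$ covered by each bound, assuming $J\ge LR$. The entries are evaluated from the formulas and are not simulation results.

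| $(I,K,L)$ | Closed form without verification, [6, Table 1.1] | Link of [1], proved (Theorem 2) | Link of [1], counting limit (2) | Reduced link, proved (Theorems 1–3) |
|---|---|---|---|---|
| $(8,4,2)$ | 6 | 8 | 9 | 8 |
| $(200,200,10)$ | 218 | 2466 | 2814 | 2519 |
| $(200,200,90)$ | 200 | 274 | 313 | 346 |
| $(200,200,110)$ | 200 | fails for $R\ge2$ | 256 | 296 |

The first row has the values of $I$, $K$ and $L$ used in the CDMA experiment of [1]. In the last two rows, the reduced link provably handles more terms than the original link could handle even if its rank conjecture were true. For $L\approx I/2$ and large $I$ and $K$, the attainable ratio $LR/(IK)$ rises from about $0.707$ to about $0.854$.

## VI. CONCLUSION

For $J\ge LR$, we have reduced the exact BCD-$(L,L,1)$ to a JD under a weaker condition than that of [1]. We have determined the generic range of this reduction to first order for all $L<I$. For $I\ge2L+2$, we have also proved the rank conjecture of [1] up to a constant loss in $I$ and a logarithmic loss in $K$.

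We have not decided whether the exact count (2) is sufficient when $K\ge3$ and $I\ge2L$. For $I\in\{2L,2L+1\}$, our guarantee for the original link is only Theorem 2(a), although Theorem 3 applies to these formats. The effect of noise on the reduced link has not been analyzed.
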